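# Counting Wrong Labels: A Short Analysis of Progressive Random k-Labelsets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cost-sensitive multi-label classification asks for predictions that score well under a criterion supplied by the user. The method of progressive random k-labelsets (PRAkEL), due to Wu and Lin, splits this task into small multi-class problems whose costs are computed from a reference label vector. Its authors showed that, for Hamming and ranking loss, true and predicted references give the same classifier, and that the sub-problem costs bound its training cost. In this note, we derive both results in a few lines from one observation: under ranking loss, a pair of labels pays one half for each of its members that is wrong. We also give short arguments for their two results on general costs. One of these fails under the literal definition of the reference vector, so we give a counterexample and prove the corrected statement.

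**Keywords:** multi-label classification, cost-sensitive learning, ranking loss, labelset, ensemble method

## 1. Introduction

A multi-label classifier decides which of $K$ labels apply to an instance. Labelset methods make this decision manageable by training each member of an ensemble on only $k$ labels and then taking a vote (Tsoumakas and Vlahavas, 2007).

An evaluation criterion, however, scores all $K$ labels at once. To price a prediction on $k$ labels, Wu and Lin (2017) fill in the others from a *reference* vector. Their variant PRAkEL$_\mathrm{t}$ takes the truth as the reference, whereas PRAkEL takes the ensemble's current prediction.

The central result of their analysis is that the variants coincide under Hamming and ranking loss (their Theorem 3), with a common bound on the training cost (their Theorem 4). We refer to these two statements together as the main theorem. Its original proof rests on two lemmas, one obtained by rearranging double sums of indicators and the other by induction.

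In this note, we replace both lemmas by a look at a single pair of labels. Section 2 fixes the definitions and Section 3 reviews earlier work. Sections 4.1 and 4.2 contain the entire proof of the main theorem, under the original hypotheses and without any outside result. Section 4.3 treats their remaining Theorems 5 and 6, and Section 5 compares the proofs.

## 2. Problem Setup

Let $\mathcal{L}_K=\{1,\dots,K\}$. An example $(\mathbf{x},\mathbf{y},\mathbf{c})$ consists of an instance $\mathbf{x}$, a true label vector $\mathbf{y}\in\{0,1\}^K$, and a cost function $\mathbf{c}\colon\{0,1\}^K\to\mathbb{R}_{\ge0}$ with $\mathbf{c}(\mathbf{y})=0$. The cost is *normal* if correcting a wrong label never increases it. Write $[\![\cdot]\!]$ for the indicator and $P=\{(i,j)\mid \mathbf{y}[i]=0,\ \mathbf{y}[j]=1\}$. The main theorem concerns two costs:

- Hamming loss
$$\mathbf{c}(\hat{\mathbf{y}})=\frac1K\sum_{l=1}^K[\![\hat{\mathbf{y}}[l]\ne\mathbf{y}[l]]\!];$$
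- ranking loss, taken to be zero when $P$ is empty,
$$\mathbf{c}(\hat{\mathbf{y}})=\frac1{|P|}\sum_{(i,j)\in P}\Big([\![\hat{\mathbf{y}}[i]>\hat{\mathbf{y}}[j]]\!]+\tfrac12[\![\hat{\mathbf{y}}[i]=\hat{\mathbf{y}}[j]]\!]\Big).$$

Training runs for $M$ iterations. Iteration $m$ chooses a *k-labelset*, that is, a set $S_m\subseteq\mathcal{L}_K$ of size $k$, and gives each example a reference $\tilde{\mathbf{y}}\in\{0,1\}^K$. For $\mathbf{z}\in\{0,1\}^{S_m}$, let $\mathbf{z}\cup\tilde{\mathbf{y}}[S_m^c]$ be the vector equal to $\mathbf{z}$ on $S_m$ and to $\tilde{\mathbf{y}}$ elsewhere. The sub-problem charges the cost of this vector, shifted to have minimum zero:¹

$$\mathbf{c}'_m(\mathbf{z})=\mathbf{c}(\mathbf{z}\cup\tilde{\mathbf{y}}[S_m^c])-\min_{\mathbf{z}'}\mathbf{c}(\mathbf{z}'\cup\tilde{\mathbf{y}}[S_m^c]).\tag{1}$$

An arbitrary base learner receives the examples $(\mathbf{x},\mathbf{y}[S_m],\mathbf{c}'_m)$ and returns a classifier $h'_m$, which votes on the labels in $S_m$. The ensemble's prediction for $\mathbf{x}$ after $m$ iterations is $H_m$, where $H_m[l]=1$ exactly when label $l$ has received more votes for 1 than for 0. PRAkEL$_\mathrm{t}$ always uses the reference $\mathbf{y}$. PRAkEL uses $\mathbf{y}$ when $m=1$ and $H_{m-1}$ afterwards.

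Let $e_m=\mathbf{c}'_m(h'_m(\mathbf{x}))$. We write $E_m$ and $C$ for the averages of $e_m$ and $\mathbf{c}(H_M)$ over the training set, and put $\bar E=\frac1M\sum_m E_m$. Thus $C$ is the overall training cost.

¹ This is the shift described in Wu and Lin's text and used to prove their Theorem 3. Their displayed Equation (4) appears to contain a misprint. Their proof of Theorem 5 subtracts the value at $\mathbf{z}'=\mathbf{y}[S_m]$, which is the minimum for the normal costs considered there.

## 3. Related Work

The closest work is that of Wu and Lin (2017), who express the ranking loss of each example as a weighted Hamming loss. The same fact is familiar in ROC analysis. Ranking loss is one minus the area under the ROC curve (Bamber, 1975), and for a binary predictor this area is the mean of sensitivity and specificity (Sokolova and Lapalme, 2009; Muschelli, 2020). For real-valued scores, Dembczyński et al. (2012) show that ranking regret depends on the label distribution only through weighted marginals. Lemma 1 below is therefore a known fact, in a form that can be checked without computing any weights.

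The vote count in our Theorem 2(b) and the telescoping in our Theorem 3 follow Wu and Lin's ideas. Related label-by-label decompositions of a general cost underlie the condensed filter tree (Li and Lin, 2014) and cost-sensitive dynamic principal projection (Chu et al., 2017).

In summary, the main theorem and these ingredients belong to earlier work. This note contributes the shorter derivation, together with the correction and the examples in Section 4.3.

## 4. Proposed Proof

### 4.1. Framework

Fix an example, and describe each prediction by the labels it gets wrong. For $D\subseteq\mathcal{L}_K$, let $\mu(D)\ge0$ be the cost of the vector that differs from $\mathbf{y}$ exactly on $D$. In particular, $\mu(\emptyset)=0$.

**Lemma 1** *For Hamming loss and for ranking loss, $\mu(A\cup B)=\mu(A)+\mu(B)$ whenever $A$ and $B$ are disjoint.*

**Proof** For Hamming loss, $\mu(D)=|D|/K$. For ranking loss, a pair in $P$ with zero, one or two wrong labels is correctly ordered, tied or reversed, and so pays $0$, $\frac12$ or $1$. Hence $\mu(D)$ is a constant multiple of $\sum_{(i,j)\in P}|D\cap\{i,j\}|$. In both cases, the counts add over disjoint sets. ■

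### 4.2. Cost Transformation

The main theorem now follows. The covering assumption in part (b) is the one Wu and Lin make in the paragraph preceding their Theorem 4.

**Theorem 2** (Wu and Lin, 2017, Theorems 3 and 4) *Let the cost be Hamming loss or ranking loss.*

*(a) The sub-problems do not depend on the references. Given the same labelsets and the same random choices in the base learner, PRAkEL$_t$ and PRAkEL therefore return the same classifiers.*

*(b) If every label lies in exactly $r=kM/K$ labelsets, then both variants satisfy $C\le(2K/k)\bar E$.*

**Proof** (a) Let $A\subseteq S_m$ be the set on which $\mathbf{z}$ is wrong, and let $B$ be the set of labels outside $S_m$ on which the reference is wrong. By Lemma 1, the first term of (1) is $\mu(A)+\mu(B)$. Its minimum over $\mathbf{z}$ is $\mu(B)$, attained at $A=\emptyset$. Thus

$$\mathbf{c}'_m(\mathbf{z})=\mu(A),\tag{2}$$

whatever the reference.

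(b) Let $A_m$ and $D$ be the sets on which $h'_m(\mathbf{x})$ and $H_M$ are wrong. A label in $D$ has no strict majority of correct votes, so it lies in at least $r/2$ of the sets $A_m$. By (2) and Lemma 1,

$$\sum_{m=1}^M e_m=\sum_{m=1}^M\sum_{l\in A_m}\mu(\{l\})\ \ge\ \frac r2\,\mu(D)=\frac r2\,\mathbf{c}(H_M).$$

Averaging over the examples gives $C\le(2M/r)\bar E=(2K/k)\bar E$. ■

Since vote counts are integers, $r/2$ may be replaced by $\lceil r/2\rceil$, giving $C\le M\bar E/\lceil r/2\rceil$. The case $r=1$ is Wu and Lin's improved bound $M\bar E$ for disjoint labelsets.

### 4.3. Reference Label Vectors for General Costs

For other costs, the reference matters. Suppose that the labelsets partition $\mathcal{L}_K$. Theorem 5 of Wu and Lin (2017) asserts that PRAkEL then satisfies $C\le M\bar E$ for all normal costs.

That statement needs a correction, because $H_m$ assigns 0 to labels that have not yet received a vote. Take $K=M=3$, $S_m=\{m\}$, and one example with $\mathbf{y}=(0,0,1)$. Use F1 loss, $\mathbf{c}(\hat{\mathbf{y}})=1-2\mathbf{y}\cdot\hat{\mathbf{y}}/(\|\mathbf{y}\|_1+\|\hat{\mathbf{y}}\|_1)$, which is normal. Table 1 shows a run in which each classifier is optimal for its sub-problem. It ends with $H_3=(0,1,1)$, so $C=1/3$ although $\bar E=0$.

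| $m$ | Reference | Unshifted cost of 0 | Unshifted cost of 1 | $h'_m(\mathbf{x})$ | $e_m$ |
|---|---|---|---|---|---|
| 1 | $(0,0,1)$ | $0$ | $1/3$ | 0 | 0 |
| 2 | $(0,0,0)$ | $1$ | $1$ | 1 | 0 |
| 3 | $(0,1,0)$ | $1$ | $1/3$ | 1 | 0 |

Table 1: A counterexample when labels without votes are set to 0.

The first step of the original induction tacitly takes $H_1$ to agree with $\mathbf{y}$ outside $S_1$. This suggests the intended rule: a label keeps its true value until it receives a vote. Accordingly, let $G_m$ equal $H_m$ on $S_1\cup\dots\cup S_m$ and $\mathbf{y}$ elsewhere, with $G_0=\mathbf{y}$. With these references the bound holds even without normality.

**Theorem 3** (corrected form of Wu and Lin, 2017, Theorem 5) *Suppose that the labelsets partition $\mathcal{L}_K$ and iteration $m$ uses the reference $G_{m-1}$. Then $C\le M\bar E$ for all costs, with equality for normal costs.*

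**Proof** At $\mathbf{z}=h'_m(\mathbf{x})$, the first term of (1) is $\mathbf{c}(G_m)$. The reference $G_{m-1}$ is itself a candidate in the minimum, so

$$e_m\ge\mathbf{c}(G_m)-\mathbf{c}(G_{m-1}).$$

For a normal cost this is an equality, because $G_{m-1}$ is correct on $S_m$ and hence attains the minimum. Sum over $m$, use $\mathbf{c}(G_0)=0$ and $G_M=H_M$, and average over the examples. ■

True references admit no bound of this kind.

**Theorem 4** (Wu and Lin, 2017, Theorem 6) *Let $k<K$. No constant $\beta$ makes $C\le\beta\bar E$ valid for PRAkEL$_t$ over all costs, or even over all normal costs.*

**Proof** Take one example with $\mathbf{y}=(1,\dots,1)$ and the normal cost $\mathbf{c}(\hat{\mathbf{y}})=[\![\hat{\mathbf{y}}=\mathbf{0}]\!]$. The true reference supplies a 1 outside every labelset, so all sub-problem costs vanish and $\bar E=0$. If every classifier outputs zeros, then $C=1$. ■

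## 5. Discussion

**Comparison with the Original Proof** Table 2 lists the steps that have been removed or shortened. The saving comes from counting errors within each pair before summing over pairs, and from using the same count for both the equivalence and the bound.

| Step | Wu and Lin (2017) | This note |
|---|---|---|
| Structure of ranking loss | Split into three double sums, exchange indices, recombine, and extract weights | A pair pays $\frac12$ per wrong label |
| Removing the reference | A second lemma, proved by induction on differing bits | It contributes the summand $\mu(B)$ |
| Evaluating the shift | Rewrite as a maximum of differences and exchange references | Set $A=\emptyset$ |
| No bound for PRAkEL$_\mathrm{t}$ | A family of modified F1 losses and a limit | One cost with values 0 and 1 |

Table 2: The two analyses, step by step.

**Comparison with the ROC Route** One could also shorten the original proof by quoting the sensitivity–specificity formula of Section 3. This moves the first row of Table 2 into a citation and leaves the other rows in place. Lemma 1 needs no such formula, and never evaluates the class sizes, the normalizer $|P|$ or the label weights.

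## 6. Conclusion

Hamming loss and ranking loss are additive over the set of wrong labels. The reference therefore adds only a constant to each sub-problem, and counting wrong votes bounds the training cost. This proves the main theorem on PRAkEL at full strength. For general costs and disjoint labelsets, the corresponding bound is a telescoping sum, provided that labels without votes keep their true values in the reference.

## References

Donald Bamber. The area above the ordinal dominance graph and the area below the receiver operating characteristic graph. *Journal of Mathematical Psychology*, 12(4):387–415, 1975.

Hong-Min Chu, Kuan-Hao Huang, and Hsuan-Tien Lin. Dynamic principal projection for cost-sensitive online multi-label classification. arXiv:1711.05060, 2017.

Krzysztof Dembczyński, Wojciech Kotłowski, and Eyke Hüllermeier. Consistent multilabel ranking through univariate loss minimization. In *Proceedings of the 29th International Conference on Machine Learning*, 2012. arXiv:1206.6401.

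Chun-Liang Li and Hsuan-Tien Lin. Condensed filter tree for cost-sensitive multi-label classification. In *Proceedings of the 31st International Conference on Machine Learning*, pages 423–431, 2014.

John Muschelli. ROC and AUC with a binary predictor: A potentially misleading metric. *Journal of Classification*, 37:696–708, 2020.

Marina Sokolova and Guy Lapalme. A systematic analysis of performance measures for classification tasks. *Information Processing and Management*, 45(4):427–437, 2009.

Grigorios Tsoumakas and Ioannis Vlahavas. Random k-labelsets: An ensemble method for multilabel classification. In *Machine Learning: ECML 2007*, pages 406–417, 2007.

Yu-Ping Wu and Hsuan-Tien Lin. Progressive random k-labelsets for cost-sensitive multi-label classification. *Machine Learning*, 2017. doi:10.1007/s10994-016-5600-x.
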